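# Degree vs. Dimension: The Regret of Sequential Normalized Maximum Likelihood in Unrestricted Log-Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential normalized maximum likelihood (SNML) strategy predicts as if each round were the last. It is known to have the optimal regret $\frac k2\log n+O(1)$ for $k$-dimensional exponential families restricted to a compact convex parameter set. We determine its worst-case regret on the *whole* parameter space, for every exponential family with finite alphabet and integer-valued statistic. The regret is $(c+o(1))\log n$, where $c$ is given by a variational formula. Looking $o(t)$ steps ahead in round $t$, with nondecreasing horizons, leaves $c$ unchanged. For hierarchical log-linear models, $c$ lies between $\Delta/e$ and $\Delta/2$, where $\Delta$ is the vertex degree of the marginal polytope. This can be exponentially larger than the dimension. We classify the hierarchical models for which SNML is optimal, and show that SNML can be worse than Bayes with Jeffreys' prior by an arbitrarily large factor. Finally, among compact connected smooth models of positive distributions on a finite alphabet, only subsets of $k$-dimensional exponential families can have the coefficient $k/2$.

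## 1 Introduction

In on-line density estimation, a forecaster receives outcomes $x_1,x_2,\ldots$ from a set $\mathcal X$. Before each outcome it announces a distribution, and it then pays minus the logarithm of the probability given to that outcome. Its *regret* is the excess of its total loss over that of the best distribution in a model $\mathcal P$. For a known number of rounds, the worst-case regret is minimized by normalized maximum likelihood (NML; Shtarkov, 1987), which sums over all possible futures. SNML (Rissanen and Roos, 2007) sums only over the next outcome.

Kotłowski and Grünwald (2011) asked what this short-sightedness costs. They found that it costs only $O(1)$ when $\mathcal P$ is an exponential family with parameters in a compact convex set. In their examples the restriction mattered only at the start of the game, and they asked whether it can be removed in general by discounting the first rounds. They also asked whether the worst-case regrets of SNML and of Bayes with Jeffreys' prior are related in general.

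We determine the cost, to first order, for all *log-linear models*: exponential families on a finite alphabet, with integer-valued statistic and unrestricted parameters. The minimax regret is still $\frac k2\log n+O(1)$. The regret of SNML is $(c+o(1))\log n$, where $c$ is a maximum over data sequences whose counts grow as powers of $n$ (Theorem 1, Section 3). The same coefficient applies to every strategy that plays NML for nondecreasing horizons $t+o(t)$.

The constant $c$ can be much larger than $k/2$. SNML reserves probability about $1/(et)$ for every new outcome that the model could fit without disturbing the old ones, and there may be far more such outcomes than parameters. For a class that includes all hierarchical models, we prove that

$$\Delta/e\le c\le\Delta/2,$$

where $\Delta$ is the largest vertex degree of the marginal polytope (Theorem 2). For example, the fully connected Ising model on $d$ spins has $k=d(d+1)/2$ and $\Delta=2^d-1$.

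We then find all hierarchical models with $c=k/2$ (Theorem 3). They are the graphical models in which each connected component is complete, or lacks just one edge, that edge joining two binary variables. As far as SNML is concerned, the first question above therefore has a negative answer. The exponential form of the model is needed as well: on a finite alphabet, every compact connected smooth model of positive distributions that is curved has a coefficient above $k/2$ (Theorem 4). As for the second question, neither strategy dominates the other. SNML is known to win by a constant for the Bernoulli model, and for naive Bayes it loses by a factor exponential in the number of features (Theorem 5).

**Related Work** Takimoto and Warmuth (2000) analyzed the unrestricted Bernoulli model, and Xie and Barron (2000) studied minimax regret on the whole simplex. Hedayati and Bartlett (2012) and Bartlett et al. (2013) studied when SNML is *exactly* minimax and coincides with Jeffreys' strategy. Grünwald and Harremoës (2009) and Harremoës (2013) investigated divergence of the Shtarkov and Jeffreys integrals for non-compact families. That obstacle is different from ours, since NML always exists on a finite alphabet. Silander et al. (2009) apply SNML separately to each conditional table of a Bayesian network; our lower bounds do not concern that factorized rule. Supervised versions of SNML appear in Fogel and Feder (2018) and Mourtada and Gaïffas (2022).

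Several of our tools have precedents. Matúš (2015) describes finite exponential families along segments that approach the boundary. Our power-law limits are toric degenerations (see García-Puente et al., 2011), and they lead to entropically regularized linear programs (see Cominetti and San Martín, 1994). The description of edges by connected sets is familiar from cut polytopes (Barahona and Mahjoub, 1986). Theorem 4 uses the difference between observed and expected information, which Takeuchi and Barron (2024) show to cost Jeffreys' strategy an additive constant.

Section 2 fixes notation. Section 3 derives the coefficient, and Section 4 compares it with $k/2$. Section 5 gives examples, Section 6 treats Jeffreys' prior, and Section 7 concludes.

## 2 Notation and Definitions

### 2.1 Exponential Family

Let $\mathcal X$ be finite and $k\ge1$. Fix weights $h_x>0$ and distinct vectors $a_x\in\mathbb Z^{k+1}$ that have first coordinate $1$ and span $\mathbb R^{k+1}$. For $\theta\in\mathbb R^{k+1}$ put

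$$\mu_x(\theta)=h_xe^{\theta\cdot a_x},\qquad P_\theta(x)=\mu_x(\theta)\Big/\sum_y\mu_y(\theta).$$

The *log-linear model* $\mathcal P$ is the closure of $\{P_\theta\}$. Its *marginal polytope* is the convex hull of the $a_x$. We identify a face of the polytope with the set of outcomes on it.

A *sample* is a finite sequence $x^n$. Its statistic is $s=\sum_i a_{x_i}$, and its maximized likelihood is $L(x^n)=\max_{P\in\mathcal P}\prod_iP(x_i)$. We write

$$D(u\|v)=u\log(u/v)-u+v\ \ge\ (\sqrt u-\sqrt v)^2,$$

$$G_\theta(s)=\min\Big\{\sum_yD(z_y\|\mu_y(\theta)):\ z\ge0,\ \sum_yz_ya_y=s\Big\}.$$

We use the following standard facts (Barndorff-Nielsen, 1978; Fienberg and Rinaldo, 2012).

- The model consists of the $P_\theta$ conditioned on the nonempty faces.
- The maximum likelihood distribution $\hat P\in\mathcal P$ is unique.
- The *fitted counts* $m=n\hat P$ satisfy $\sum_ym_ya_y=s$ and attain $G_\theta(s)$ for every $\theta$.

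On the support of $m$, the function $\log(m_y/\mu_y(\theta))$ is linear in $a_y$. Hence, for every $\theta$,

$$\log L(x^n)=\sum_i\log\mu_{x_i}(\theta)-\sum_y\mu_y(\theta)+n-n\log n+G_\theta(s).\tag{1}$$

We also need the function

$$\varphi(u)=\frac{(u+1)^{u+1}}{e\,u^u}=\exp\int_u^{u+1}\log y\,dy,\qquad\varphi(0)=1/e.$$

The integral form gives $\varphi(u)=u+\frac12+O(1/u)$ and

$$u\le\varphi(u)\le u+\tfrac12,\qquad4\varphi(u/2)^2=\varphi(u)\varphi(u+1).\tag{2}$$

The function is concave, because $\varphi''/\varphi=\log^2(1+1/u)-1/(u(u+1))\le0$.

### 2.2 Sequential Prediction

The regret of a strategy $P$ is $\mathcal R(P;x^n)=\log L(x^n)-\sum_t\log P(x_t|x^{t-1})$. Its maximum over $x^n$ is denoted $\mathcal R(P;n)$. SNML predicts with

$$P_{\rm SNML}(x|x^n)=\frac{L(x^n,x)}{L(x^n)Z(x^n)},\qquad Z(x^n)=\sum_x\frac{L(x^n,x)}{L(x^n)}\ge1,$$

so that $\mathcal R(P_{\rm SNML};x^n)=\sum_{t=0}^{n-1}\log Z(x^t)$.

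By (1), for every $\theta$,

$$f_x:=\varphi(n)\frac{L(x^n,x)}{L(x^n)}=\mu_x(\theta)\exp\{G_\theta(s+a_x)-G_\theta(s)\}.\tag{3}$$

Let $\delta_x$ be the unit vector at $x$. Taking $z=m+\delta_x$ in $G_\theta(s+a_x)$ shows that $f_x\le\varphi(m_x)\le m_x+\frac12$. With $\rho(x^n)=\sum_xf_x-n-\frac12$, we get, uniformly over samples,

$$\log Z(x^n)=\frac{\rho(x^n)}n+O(n^{-2}),\qquad\rho\le\frac{|\mathcal X|-1}2,\qquad Z(x^n)\le1+\frac{|\mathcal X|}n.\tag{4}$$

More generally, fix integers $N_1\le N_2\le\cdots$ with $N_t\ge t$, and let $S_N(x^t)=\sum_{z\in\mathcal X^{N-t}}L(x^t,z)$. The strategy with horizons $(N_t)$ predicts with

$$P(x_t|x^{t-1})=S_{N_t}(x^t)/S_{N_t}(x^{t-1}).$$

We say that it has *sublinear look-ahead* if $N_t/t\to1$. SNML is the case $N_t=t$.

The benchmark is the usual one. We include an elementary proof that covers the boundary.

**Proposition 1** *The minimax regret of a log-linear model is $\frac k2\log n+O(1)$.*

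**Proof:** The lower bound already holds for a compact subfamily (Grünwald, 2007). By (1), the regret of $P_\theta$ is at most $G_\theta(s)=\sum_xD(m_x\|\mu_x(\theta))$. It suffices to find $O(n^{k/2})$ distributions, one of which makes this $O(1)$ for any given sample, and to mix them uniformly.

Choose $\theta_0$ with $|\mu_x(\theta_0)-m_x|\le1/n$ for all $x$. Require $\mu_x(\theta)=\mu_x(\theta_0)$ where $\mu_x(\theta_0)\ge1/n$, and $\mu_x(\theta)\le1/n$ elsewhere. This is a feasible linear system in $\theta$ with right-hand sides $O(\log n)$. It therefore has a solution of norm $O(\log n)$ (Hoffman, 1952). The corresponding vector $\mu$ is within $2/n$ of $m$ in each coordinate.

Select a basis from the $a_x$ greedily, in order of decreasing $\mu_x$. Each $a_x$ is then a combination of basis vectors $a_y$ with $\mu_y\ge\mu_x$. Round $\log\mu_y$, for $y$ in the basis, to accuracy $(1+\mu_y)^{-1/2}$. This changes every $\log\mu_x$ by $O((1+\mu_x)^{-1/2})$, so every $D(m_x\|\mu_x)$ remains bounded. Each rounded coordinate takes $O(\sqrt n)$ values. The largest need not be specified, since scaling $\mu$ by a bounded factor makes it equal to $n$ without changing the distribution. ■

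## 3 The Regret of the SNML Strategy

By (4), we need the limit points of $\rho$. We will show that they all arise from samples whose fitted counts behave like powers $b_x\tau^{w_x}$ of a large parameter $\tau$.

Consider $w,\theta\in\mathbb R^{k+1}$, write $w_x=w\cdot a_x$ and $b_x=\mu_x(\theta)$, and assume $\max_xw_x=1$. Put

$$B=\{x:w_x>0\},\qquad W=\operatorname{span}\{a_x:x\in B\},\qquad\beta_x=b_x\mathbf 1\{w_x=0\}\quad(x\notin B).$$

We call $(w,\theta)$ a *state* if some sample, possibly empty, has a statistic satisfying

$$s-\sum_{y\notin B}\beta_ya_y\in W.\tag{5}$$

For $x\notin B$, consider the linear program of maximizing $\sum_{y\notin B}w_yz_y$ over

$$Q_x=\Big\{z\in\mathbb R_+^{\mathcal X\setminus B}:\ \sum_{y\notin B}(z_y-\beta_y)a_y-a_x\in W\Big\}.$$

The point $\beta+\delta_x$ is feasible and has value $w_x$. If it is not optimal, set $F_x=0$. Otherwise set

$$F_x=b_x\exp\Big\{\min_{z\text{ optimal}}\sum_{y\notin B}\Big(z_y\log\frac{z_y}{b_y}-z_y+\beta_y\Big)\Big\}.$$

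The *value* of the state is

$$V(w,\theta)=\frac{\dim W-1}2+\sum_{x\notin B}(F_x-\beta_x).\tag{6}$$

Two cases will recur. If $B=\mathcal X$, then $V=k/2$. If $\beta=0$ and $\delta_x$ is the only optimal point, then $F_x=1/e$.

The first proposition separates the outcomes with large fitted counts from the rest.

**Proposition 2** *Consider samples with statistics $s_j$, and vectors $\mu^j=\mu(\theta_j)$. Suppose that $\mu^j_x\to\infty$ on a nonempty set $B$ and $\mu^j_x\to\beta_x<\infty$ off $B$. Define $W$ and $Q_x$ from $B$ and $\beta$ as above, and suppose that*

$$s_j-\sum_{y\in B}\mu^j_ya_y-\sum_{y\notin B}\beta_ya_y\quad\text{is bounded and lies in }W.\tag{7}$$

*Then $m_x/\mu_x^j\to1$ on $B$ and $m_x\to\beta_x$ off $B$. Moreover,*

$$\rho=\frac{\dim W-1}2+\sum_{x\notin B}(f_x-\beta_x)+o(1),\tag{8}$$

$$\log f_x=\log\mu^j_x+\min_{z\in Q_x}\sum_{y\notin B}D(z_y\|\mu^j_y)+o(1)\qquad(x\notin B).\tag{9}$$

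*For large $j$, the minimizer in (9) lies in a box that depends only on $Q_x$ and $\beta$.*

**Proof:** A bounded vector of $W$ can be added to $\sum_{y\in B}\mu_y^ja_y$ by a bounded change of the coordinates in $B$. The cost in divergence is $o(1)$. Thus (7) gives $G_{\theta_j}(s_j)\to0$. Hence $\sqrt{m_x}-\sqrt{\mu^j_x}\to0$ for all $x$, which proves the statements about $m$.

Write the minimizer in (9) as $z^0+\sum_i\alpha_ir^i$. Here $z^0$ is a convex combination of vertices of $Q_x$, the $r^i\ge0$ generate its recession cone, and $\alpha_i\ge0$. If $\alpha_ir^i_y>\mu^j_y$ throughout the support of $r^i$, then lowering $\alpha_i$ lowers the objective. So the $\alpha_i$ are bounded, which gives the box.

Dropping the coordinates in $B$ shows that $G_{\theta_j}(s_j+a_x)$ is at least the minimum in (9). Completing the bounded minimizer on $B$ gives the reverse inequality up to $o(1)$. Now (3) yields (9).

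It remains to treat $x\in B$. Applying (3) on the face that supports $m$ gives $f_x=m_xe^g$, where

$$g=\min\Big\{\sum_yD(m_y+\xi_y\|m_y):\ \sum_y\xi_ya_y=a_x\Big\}\le D(m_x+1\|m_x)\le\frac1{2m_x}.$$

For the minimizer, $|\sqrt{m_y+\xi_y}-\sqrt{m_y}|\le m_x^{-1/2}$. So $\xi_y=o(m_y)$ on $B$ and $\xi_y=O(m_x^{-1/2})$ off $B$. Define a norm on $W$ by

$$\|v\|^2=\min\Big\{\sum_{y\in B}\frac{\xi_y^2}{m_y}:\ \sum_{y\in B}\xi_ya_y=v\Big\}=v^T\Big(\sum_{y\in B}m_ya_ya_y^T\Big)^{+}v.$$

Then $\|v\|=o(|v|)$ uniformly in $v$, and $m_x\|a_x\|^2\le1$. Expanding $D$ to second order on $B$ gives

$$2m_xg\ge(1-o(1))\,m_x\Big\|a_x-\sum_{y\notin B}\xi_ya_y\Big\|^2=m_x\|a_x\|^2-o(1).$$

Inserting the vector $\xi$ that attains $\|a_x\|$ gives the matching upper bound. Therefore $f_x-m_x=\frac12m_x\|a_x\|^2+o(1)$. Since $\sum_{x\in B}m_x\|a_x\|^2=\dim W$ and $\sum_xm_x=n$, we obtain (8). ■

To pass to the limit in (9), intersect $Q_x$ with any sufficiently large box, obtaining a polytope $Q_x'$. Then

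$$\log f_x=\min_{z\in Q'_x}\Big\{\Lambda_{x,z}(\theta_j)+\sum_{y\notin B}(z_y\log z_y-z_y+\beta_y)\Big\}+o(1),\tag{10}$$

where $\Lambda_{x,z}(\theta)=\log\mu_x(\theta)-\sum_{y\notin B}z_y\log\mu_y(\theta)$ is affine in each of $z$ and $\theta$.

Suppose that $\Lambda_{x,z}(\theta_j)$ has a limit in $[-\infty,\infty]$ at every vertex $z$ of $Q'_x$. Then *$f_x$ converges, and its limit is determined by these limits*. Indeed, if one of them is $-\infty$, then $f_x\to0$. Otherwise, write the minimizer as a convex combination of vertices. As $f_x$ is bounded, the weights of vertices with limit $+\infty$ tend to zero. The minimum then converges to the corresponding minimum over combinations of the remaining vertices.

We say that a sequence of samples *follows* a state if:

- their statistics satisfy (5);
- the counts of outcomes outside $B$ are bounded;
- for some $\tau_j\to\infty$, each $x\in B$ has count $n_x=(1+o(1))b_x\tau_j^{w_x}$.

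Every state is followed by the prefixes of an infinite sequence. Start with a sample satisfying (5), let $\tau$ increase, and append $x\in B$ whenever $\lfloor b_x\tau^{w_x}\rfloor$ increases.

**Proposition 3** *Along samples that follow a state, $\rho\to V(w,\theta)$ and $f_x\to F_x$ for $x\notin B$. Also $m_x=O(\tau_j^{\max(w_x,0)})$ for all $x$.*

**Proof:** Fit the family restricted to $B$ to the positive counts $(n_y)_{y\in B}$. This gives $u_j\in W$ such that the numbers $\kappa_y=b_y\tau_j^{w_y}e^{u_j\cdot a_y}-n_y$ satisfy $\sum_{y\in B}\kappa_ya_y=0$.

We claim that $u_j\to0$. If not, pass to a subsequence on which $|u_j|$ is bounded below, $u_j/|u_j|\to u$, and the signs of the $\kappa_y$ are constant. The sign of $\kappa_y$ is that of $u_j\cdot a_y-o(1)$. Hence $\kappa_y\,(u\cdot a_y)\ge0$, and $u\cdot a_y=0$ when $\kappa_y=0$. Since $\sum_y\kappa_y\,(u\cdot a_y)=0$, we get $u\cdot a_y=0$ throughout $B$. This is impossible for a unit vector of $W$.

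Proposition 2 now applies with $\theta_j=\theta+w\log\tau_j+u_j$, and

$$\Lambda_{x,z}(\theta_j)=\Lambda_{x,z}(\theta)+\Big(w_x-\sum_{y\notin B}w_yz_y\Big)\log\tau_j+o(1).$$

By (10), $f_x$ tends to the expression defining $F_x$, with $Q'_x$ in place of $Q_x$. This holds for every large box, so the limit is $F_x$. Equation (8) finishes the proof. ■

**Proposition 4** *Every sequence of samples whose lengths tend to infinity has a subsequence along which $\rho$ converges to the value of a state.*

**Proof:** Choose $\theta_j$ with $\mu(\theta_j)$ within $1/j$ of the fitted counts. Pass to a subsequence on which $\mu(\theta_j)$ converges in $[0,\infty]^{\mathcal X}$. This defines $B\neq\emptyset$, $\beta$ and $W$, and the vector in (7) tends to zero.

The space $W$ is spanned by integer vectors, so the image of $\mathbb Z^{k+1}$ modulo $W$ is discrete. The image of $s_j$ converges and is therefore eventually constant. Thus (7) and (5) hold for large $j$.

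Consider the finitely many affine functions $\log\mu_y$ and $\Lambda_{x,z}$, with $z$ a vertex of $Q'_x$. Pass to a subsequence on which they all have limits in $[-\infty,\infty]$. Let $K$ be the common kernel of the linear parts of those with finite limits. Write $\theta_j=\theta_j'+\theta_j''$ with $\theta_j'\perp K$ and $\theta''_j\in K$. Then $\theta'_j$ converges to some $\theta$.

Let $w=\theta''_j$ for one large $j$. At $w$, the linear part of each function with an infinite limit has the sign of that limit. Rescale so that $\max_xw_x=1$. All our functions now have the same limits along $\theta+w\log\tau$ as along $\theta_j$. Hence $(w,\theta)$ is a state with the same $B$ and $\beta$. By (8) and (10), $\rho\to V(w,\theta)$. ■

We can now determine the regret.

**Theorem 1** *For every log-linear model, the value (6) attains a maximum $c\ge k/2$ over the states. If $P$ is SNML, or any strategy with nondecreasing horizons and sublinear look-ahead, then*

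$$\mathcal R(P;n)=(c+o(1))\log n.$$

*One infinite sequence attains this rate for all these strategies.*

**Proof:** Put $c=\limsup_n\max_{x^n}\rho(x^n)$. By Proposition 4 it is the value of a state, and by Proposition 3 no state has a larger value. Fix an infinite sequence that follows a maximizing state. Along it $\rho\to c$, so (4) proves the theorem for SNML.

For general horizons, put $N_0=0$. Telescoping gives

$$\mathcal R(P;x^n)=\log\frac{L(x^n)}{S_{N_n}(x^n)}+\sum_{t=0}^{n-1}\ \sum_{N=N_t}^{N_{t+1}-1}\log\frac{S_{N+1}(x^t)}{S_N(x^t)}.$$

The first term is $o(1)$ by (4). Each ratio in the sum is the expectation of $Z(x^t,z)$, where $z\in\mathcal X^{N-t}$ has probability $L(x^t,z)/S_N(x^t)$. The ratio is therefore at most $1+(c+o(1))/N$, which gives the upper bound.

For the lower bound, use the sequence fixed above, for which $\tau$ has order $t$. Let $\epsilon^2=\max(N-t,1)/t$, which tends to zero. Call a continuation *small* if it contains each $x$ at most $\epsilon t^{\max(w_x,0)}$ times. Samples extended by small continuations still follow the state, so Proposition 3 holds uniformly over them.

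While the continuation is small, SNML gives $x$ probability at most $(m_x+\frac12)/t=O(t^{\max(w_x,0)-1})$. Generate $z$ from SNML, and stop after $N-t$ steps or when it ceases to be small. The expected count of $x$ is $O(\epsilon^2t^{\max(w_x,0)})$. By Markov's inequality, $z$ is small with probability $1-O(\epsilon)$. The same holds under the distribution we need, because (4) gives

$$\frac{L(x^t,z)}{S_N(x^t)}\le\frac{L(x^t,z)}{L(x^t)}\le\Big(1+\frac{|\mathcal X|}t\Big)^{N-t}P_{\rm SNML}(z|x^t).$$

For small $z$ we have $Z(x^t,z)=1+(c+o(1))/N$, and always $Z\ge1$. Summing over $N$ gives the lower bound. ■

## 4 When Is SNML Optimal?

### 4.1 Bounds in Terms of the Degree

Two vertices of the marginal polytope are *neighbors* if they span an edge. Call a log-linear model *edge-generated* if every $a_x$ is a vertex and, for all outcomes $v$ and $x$,

$$a_x-a_v=\sum_i(a_{y_i}-a_v)\tag{11}$$

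for some neighbors $y_i$ of $v$, with repetitions allowed. Let $\Delta$ be the largest number of neighbors of a vertex.

**Theorem 2** *For every edge-generated model, $\Delta/e\le c\le\Delta/2$. Moreover, for every $n$,*

$$\mathcal R(P_{\rm SNML};n)\ge\sum_{t=1}^n\log\Big(1+\frac\Delta{et}\Big).$$

**Proof:** Repeat an outcome $v$ that has $\Delta$ neighbors. For each neighbor $y$, the model contains all distributions on $\{v,y\}$. Hence $L(v^t)=1$ and

$$L(v^t,y)=\frac{t^t}{(t+1)^{t+1}}\ge\frac1{e(t+1)}.$$

This proves both lower bounds.

For the upper bound, fix a state. Divide the outcomes outside $B$ into classes according to $a_x$ modulo $W$. All members of a class $C$ have the same $Q_x$. We evaluate (9) along samples that follow the state, writing $\beta_C$ and $\mu_C$ for sums over $C$.

Take $z_y=(\beta_C+1)\mu_y/\mu_C$ on $C$ and $z_y=\beta_y$ elsewhere. This gives

$$\sum_{x\in C}F_x\le\lim\mu_Ce^{D(\beta_C+1\|\mu_C)}=\varphi(\beta_C).$$

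So each class contributes at most $\frac12$ to (6). For the class with $a_x\in W$, the point $z=\beta$ is feasible, and the contribution is zero.

Choose $v$ with $w_v=1$. By (11), $w_x-1=\sum_i(w_{y_i}-1)$, and all terms are nonpositive. If $x\in B$, it follows that every $y_i\in B$. Thus $W$ is spanned by $a_v$ and the neighbors of $v$ in $B$. There are therefore at least $\dim W-1$ such neighbors.

Now let $x\notin B$, and suppose that at least two of the $y_i$ lie outside $B$. Then $\beta+\sum_{y_i\notin B}\delta_{y_i}$ belongs to $Q_x$ and has value at least $w_x+1$, so $F_x=0$. Every class with a positive contribution must therefore contain a neighbor of $v$ outside $B$. There are at most $\Delta-(\dim W-1)$ of these, so $V\le\Delta/2$. ■

### 4.2 Hierarchical Models

Let an outcome consist of $d$ variables, the $i$th having $r_i\ge2$ levels, and write $r_U=\prod_{i\in U}r_i$. Fix a collection of sets of variables, called *interactions*, that contains all singletons and is closed under taking subsets. In the *hierarchical model*, $h=1$ and $\log P_\theta(x)$ is an arbitrary sum of functions of the restrictions of $x$ to the interactions.

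The graph of the model joins $i$ and $j$ when $\{i,j\}$ is an interaction. The model is *graphical* if every complete set is an interaction. It is *decomposable* if, in addition, the graph has no chordless cycle of length four or more.

For any reference outcome $o$, we may use as statistics the indicators of $x_I=\xi$, where $I$ is an interaction and $\xi$ differs from $o$ throughout $I$. The outcomes whose set of disagreement with $o$ is an interaction will be called *basic*. There are $k+1$ of them. Their statistics form a triangular matrix, so they are linearly independent.

Hierarchical models are edge-generated. If $x$ and $v$ disagree on a connected set, then $\{v,x\}$ is a face. It is obtained by requiring each variable, and each adjacent pair, to agree with $v$ or with $x$. If the set of disagreement has several components, each interaction meets at most one of them. Changing one component of $v$ at a time then gives (11), and shows that $\{v,x\}$ is not an edge. Therefore

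$$\Delta=\sum_{S\ne\emptyset\text{ connected}}\ \prod_{i\in S}(r_i-1).\tag{12}$$

**Theorem 3** *Consider a hierarchical model of dimension $k$. Suppose that it is graphical, and that each connected component of its graph is complete, or complete except for one edge between two binary variables. Then*

$$\mathcal R(P_{\rm SNML};n)=\tfrac k2\log n+O(1).$$

*Every other hierarchical model has $c\ge\frac k2+\frac15$.*

**Proof:** We first treat models that are not decomposable, and then decomposable ones.

*Non-decomposable models.* Say that $w$ *splits* a face $\mathcal F$ if:

- $w_x\ne0$ on $\mathcal F$;
- the $a_x$ with $x\in\mathcal F$ and $w_x>0$ span a hyperplane in the span of $\mathcal F$;
- $\mathcal F$ has outcomes strictly on both sides of that hyperplane.

This property survives small perturbations of $w$.

A non-decomposable model has a face that is a cube $\{0,1\}^q$, with $q\ge3$, on which the only linear relation is $\sum_{\rm even}a_x=\sum_{\rm odd}a_x$. If the model is not graphical, take a minimal non-interaction of size $q\ge3$, restrict its variables to two levels, and fix the others. Otherwise do the same with a chordless cycle $1,\ldots,l$, and also require variables $3,\ldots,l$ to be equal. This leaves three binary variables with pairwise interactions only.

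On this face, give two even outcomes the value $w_x=-1$. Give all other outcomes positive values, such that the even and odd sums agree. These values come from a vector $w$. The positive outcomes span a hyperplane. The two remaining vectors lie outside it and their sum lies in it, so $w$ splits the face.

Next, suppose that $w$ splits a facet $\mathcal F$ of a face $\mathcal F'$. Choose $\lambda$ so that $\lambda_x=\lambda\cdot a_x$ vanishes on $\mathcal F$ and is positive on $\mathcal F'\setminus\mathcal F$. The vectors $a_x/\lambda_x$ are distinct, so after a perturbation the ratios $w_x/\lambda_x$ are distinct. Subtract a multiple of $\lambda$ from $w$ so that exactly one outcome of $\mathcal F'\setminus\mathcal F$ is positive and the rest are negative. The new vector splits $\mathcal F'$. By induction, some $w$ splits $\mathcal X$.

After scaling, $(w,0)$ is a state with $\beta=0$ and $\dim W=k$. Write $W=\ker\lambda$. After another perturbation, $w_x/|\lambda_x|$ has a unique maximizer on each side of $W$. For each of these two outcomes, $\delta_x$ is the only optimal point of $Q_x$, because all $w_y$ outside $B$ are negative. Hence

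$$c\ge\frac{k-1}2+\frac2e>\frac k2+\frac15.$$

*Decomposable models.* Both $L$ and $Z$ factor over connected components, so worst-case regrets add. Each component has coefficient at least half its dimension, so we may assume that the graph is connected.

Take a junction tree, with cliques $C$ and one separator $S$ for each tree edge. The fitted counts are $\prod_Cn_C(x)/\prod_Sn_S(x)$, where $n_C$ and $n_S$ are marginal counts (Lauritzen, 1996). Consequently

$$f_x=\prod_C\varphi(n_C(x))\Big/\prod_S\varphi(n_S(x)).\tag{13}$$

For a complete graph, $\sum_xf_x\le n+(k+1)/2$ by (2). Suppose instead that one edge between binary variables is missing, so that there is one separator $S$ and $k+1=3r_S$. Consider a configuration of $S$ seen $j$ times. By concavity and (2), its four outcomes contribute at most

$$\frac{(2\varphi(j/2))^2}{\varphi(j)}=\varphi(j+1)\le j+\frac32.\tag{14}$$

Again $\sum_xf_x\le n+(k+1)/2$. In both cases $\rho\le k/2$, and (4) and Proposition 1 give the first assertion.

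For the remaining graphs, we cycle through the outcomes of a face $\mathcal F$. This sequence follows a state with $\theta=0$, $w_x=1$ on $\mathcal F$ and $w_x<0$ elsewhere. If $q$ basic outcomes lie outside $\mathcal F$, then $\dim\mathcal F\ge k-q$. Proposition 3 gives

$$c\ge\frac k2-\frac q2+\lim\sum_{x\notin\mathcal F}f_x.\tag{15}$$

Fix a separator $S$ and a configuration $\sigma$ on it, and take $\mathcal F=\{x:x_S\ne\sigma\}$. The cliques containing $S$ form a subtree. Let $U$ be their union with $S$ removed. Cutting the tree edge of $S$ divides $U$ into nonempty sets $U_1,U_2$ with no edges between them.

For $x\notin\mathcal F$, all counts in this subtree vanish, so its factors in (13) multiply to $1/e$. Root the junction tree at the subtree. Every other clique has all counts of order $n$. Its factor, divided by that of its parent separator, is asymptotically a conditional probability. Summing from the leaves inward gives

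$$\sum_{x\notin\mathcal F}f_x\to r_{U_1}r_{U_2}/e.$$

Choose $o$ to differ from $\sigma$ throughout $S$. Then $q\le r_{U_1}+r_{U_2}-1$. Unless $r_{U_1}=r_{U_2}=2$, this is at most $\frac23r_{U_1}r_{U_2}$, and (15) gives $c-k/2\ge6/e-2>1/5$.

We are left with the case in which every separator lies in exactly two cliques, each adding one binary variable. With two cliques in all, this is the exceptional graph in the statement. Otherwise the tree contains three consecutive cliques

$$K\cup\{1,2\},\qquad K\cup\{2,3\},\qquad K\cup\{3,4\},$$

where variables $1,2,3,4$ are binary and $K$ may be empty. Let $\mathcal F$ exclude the outcomes with $x_K=\sigma$ and $x_{\{2,3\}}\neq(0,0)$.

No other clique contains $K\cup\{2\}$ or $K\cup\{3\}$. So all other cliques have counts of order $n$ and sum out as before. The values $(1,1)$, $(1,0)$ and $(0,1)$ of $x_{\{2,3\}}$ contribute $4/e$, $2/e$ and $2/e$ to the limit in (15).

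Choose $o$ to differ from $\sigma$ throughout $K$ and to vanish on $\{2,3\}$. A basic outcome outside $\mathcal F$ then disagrees with $o$ on $K$ together with one of $\{2\},\{3\},\{1,2\},\{2,3\},\{3,4\}$. Thus $q=5$, and $c-k/2\ge8/e-5/2>1/5$. ■

### 4.3 Curved Models

So far the excess regret has come from the boundary of the simplex. Outside exponential families it also arises in the interior. In this subsection only, $\mathcal P$ need not be log-linear.

**Theorem 4** *Let $\mathcal P$ be a compact connected $k$-dimensional $C^2$ submanifold, possibly with boundary, of the positive distributions on a finite alphabet. If $\mathcal P$ is not contained in a $k$-dimensional exponential family, then*

$$\liminf_n\mathcal R(P_{\rm SNML};n)/\log n>k/2.$$

**Proof:** In local coordinates at an interior point, let $g_x=\nabla\log P_\theta(x)$ and $H_x=-\nabla^2\log P_\theta(x)$. Let $I$ be the Fisher information. The constants and the coordinates of $g$ span a $(k+1)$-dimensional space of functions on $\mathcal X$. If this space contained the entries of $H$ at every interior point, it would be constant in $\theta$. Then $\log P_\theta$ would remain in a translate of it, contrary to the assumption.

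So at some interior $\theta$ there is a vector $\nu$ with

$$\sum_x\nu_x=0,\qquad\sum_x\nu_xg_x=0,\qquad E:=\sum_x\nu_xH_x\ne0.$$

For small $\epsilon$, the frequency vectors $P_\theta\pm\epsilon\nu$ have $\theta$ as their unique maximum likelihood estimate. Indeed, every maximizer is near $\theta$, the log-likelihood is strictly concave there, and $\theta$ is stationary. The observed information is $I\pm\epsilon E$. Since $(1+u)^{-1}+(1-u)^{-1}>2$ for $0<|u|<1$, one choice of sign gives a matrix $J$ with $\operatorname{tr}(J^{-1}I)>k$.

Take a sequence whose frequencies converge to that choice, so that $\hat\theta_n\to\theta$. Evaluating the likelihood of $(x^n,x)$ at $\hat\theta_n+J^{-1}g_x/n$ gives

$$\frac{L(x^n,x)}{L(x^n)}\ge P_{\hat\theta_n}(x)\exp\frac{g_x^TJ^{-1}g_x+o(1)}{2n}.$$

Summing over $x$ yields $\log Z(x^n)\ge(\operatorname{tr}(J^{-1}I)+o(1))/(2n)$. ■

## 5 Examples

### 5.1 Ising Models and Permutations

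Theorem 2 determines $c$ within a factor $e/2$ for each model below.

| Model | Dimension $k$ | Degree $\Delta$ |
|---|---|---|
| Chain of $d$ binary variables | $2d-1$ | $d(d+1)/2$ |
| Ising model on an $l\times l$ grid | $3l^2-2l$ | at least $2^{\lfloor l/2\rfloor(l-1)}$ |
| Fully connected Ising model on $d$ spins | $d(d+1)/2$ | $2^d-1$ |
| Permutations of $d$ items, with the permutation matrix as statistic | $(d-1)^2$ | $\sum_{j=2}^d\binom dj(j-1)!$ |

The first three rows follow from (12). In the grid, every set containing the first column and the odd rows is connected. Two permutations are neighbors exactly when they differ by one cycle (Balinski and Russakoff, 1974), so the cycle decomposition gives (11).

Already three spins on a triangle defeat SNML. Suppose that two even configurations share almost all the data, each odd configuration occurs about $n^{1/4}$ times, and the other two even configurations never occur. The coefficient on this sequence is $5/2+2/e\approx3.24$, whereas $k/2=3$.

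### 5.2 Dimensions One and Two

For $k=1$ we always have $c=1/2$. A state with $|B|\ge2$ has $W=\mathbb R^2$ and value $1/2$. Otherwise $B$ is an endpoint $v$. Let $y$ be the nearest other outcome. Every more distant $x$ satisfies $a_x-a_v=\lambda(a_y-a_v)$ with $\lambda>1$. The point $\beta+\lambda\delta_y\in Q_x$ then has value above $w_x$, so $F_x=0$. Only $y$ contributes, and it contributes at most $1/2$.

For $k=2$ the coefficient is unbounded. Take an outcome $v$ with $a_v=(1,0,0)$, and outcomes $i=1,\ldots,M$ with $a_i=(1,1,i)$ and $h_i=e^{-Ki^2}$, where $M\ge2$. The probability of $v$ is a free parameter. For large $K$, the other parameter can give any chosen $i$ a fraction $1-\epsilon$ of the remaining mass. Repeating $v$ shows that $c\ge(1-\epsilon)M/e$. For comparison, ignoring the model and learning an arbitrary distribution on $\mathcal X$ costs a coefficient of $M/2$.

### 5.3 Open Problem

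Theorem 1 shows that sublinear look-ahead gains nothing at first order. What is the coefficient for the horizons $N_t=\lceil\alpha t\rceil$, and does it tend to $k/2$ as $\alpha\to\infty$ in every log-linear model?

## 6 Comparison with Jeffreys' Prior

For the Bernoulli model, SNML has smaller worst-case regret than Jeffreys' strategy (Takimoto and Warmuth, 2000). The next result shows how strongly the comparison can reverse.

**Theorem 5** *Consider the naive Bayes model with an observed binary class and $d\ge3$ binary features, so that $k=2d+1$. For fixed $d$,*

$$\mathcal R(P_{\rm JEF};n)=\Big(d+\frac12\Big)\log n+O(1),\qquad\mathcal R(P_{\rm SNML};n)=\Big(\frac{2^d}e+\frac d2+o(1)\Big)\log n.$$

**Proof:** Let $\pi_0,\pi_1$ be the class probabilities and $p_{yi}$ the feature probabilities. The Fisher information is diagonal, with entries $1/(\pi_0\pi_1)$ and $\pi_y/(p_{yi}(1-p_{yi}))$. Jeffreys' prior is therefore a product of $\mathrm{Beta}(\frac{d+1}2,\frac{d+1}2)$ for the class and $\mathrm{Beta}(\frac12,\frac12)$ for each $p_{yi}$.

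By Stirling's formula, the regret of the $\mathrm{Beta}(\alpha,\alpha)$ mixture on binary counts $j_0,j_1\ge0$ is

$$(2\alpha-\tfrac12)\log(j_0+j_1+1)-(\alpha-\tfrac12)\sum_y\log(j_y+1)+O(1).$$

With class counts $n_0,n_1$, the class contributes $(d+\frac12)\log(n+1)-\frac d2\sum_y\log(n_y+1)$, up to $O(1)$. The features contribute $\frac d2\sum_y\log(n_y+1)+O(1)$. Adding these proves the first formula.

For SNML, put $q_j=2\varphi(j/2)/\varphi(j)$ and $T_d(j)=\varphi(j)q_j^d-j$. By (13) and concavity,

$$\rho\le T_d(n_0)+T_d(n_1)-\tfrac12.$$

We have $T_d(0)=2^d/e$, and $T_d(j)\to(d+1)/2$ as $j\to\infty$.

The function $\varphi(u)-u$ is concave and nonnegative, hence nondecreasing. So $2\varphi(j/2)-\varphi(j)\le\frac12$. For $j\ge1$ this gives $q_j\le\frac32$ and

$$T_{d+1}(j)-T_d(j)\le\tfrac12\big(\tfrac32\big)^d.$$

By (14), $T_2(j)\le\frac32$. Thus $T_3(j)\le21/8<8/e$, and by induction $T_d(j)\le2^d/e$ for all $d\ge3$.

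One class count is at least $n/2$, so $c\le2^d/e+d/2$. Equality is attained by cycling through the outcomes of one class. That face has dimension $d$, and each of the $2^d$ outcomes outside it has $f_x=1/e$. ■

## 7 Conclusions and Further Work

For exponential families with finite alphabet and integer-valued statistic, we have found the leading term of the worst-case regret of SNML on the whole parameter space. In hierarchical models it is governed by the degree of the marginal polytope, and it is optimal only for the models listed in Theorem 3. Discounting a fixed number of initial rounds changes the regret by $O(1)$ and so cannot remove the excess. Sublinear look-ahead cannot remove it either.

Besides the problem in Section 5.3, two questions remain open. The first is the size of the $o(\log n)$ term in Theorem 1. The second is whether that theorem holds for irrational statistics, where the lattice argument in Proposition 4 is unavailable.

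## References

M. L. Balinski and A. Russakoff. On the assignment polytope. *SIAM Review*, 16, 1974.

F. Barahona and A. R. Mahjoub. On the cut polytope. *Mathematical Programming*, 36, 1986.

O. E. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

P. Bartlett, P. Grünwald, P. Harremoës, F. Hedayati, and W. Kotłowski. Horizon-independent optimal prediction with log-loss in exponential families. In *COLT*, 2013.

R. Cominetti and J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Mathematical Programming*, 67, 1994.

S. E. Fienberg and A. Rinaldo. Maximum likelihood estimation in log-linear models. *Annals of Statistics*, 40, 2012.

Y. Fogel and M. Feder. Universal supervised learning for individual data. arXiv preprint, 2018.

L. D. García-Puente, F. Sottile, and C. Zhu. Toric degenerations of Bézier patches. *ACM Transactions on Graphics*, 30, 2011.

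P. Grünwald. *The Minimum Description Length Principle*. MIT Press, 2007.

P. Grünwald and P. Harremoës. Finiteness of redundancy, regret, Shtarkov sums, and Jeffreys integrals in exponential families. In *ISIT*, 2009.

P. Harremoës. Extendable MDL. arXiv:1301.6465, 2013.

F. Hedayati and P. Bartlett. Exchangeability characterizes optimality of sequential normalized maximum likelihood and Bayesian prediction with Jeffreys prior. In *AISTATS*, 2012.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

W. Kotłowski and P. Grünwald. Maximum likelihood vs. sequential normalized maximum likelihood in on-line density estimation. In *COLT*, 2011.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

F. Matúš. On limiting towards the boundaries of exponential families. *Kybernetika*, 51(5):725–738, 2015.

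J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research*, 23, 2022.

J. Rissanen and T. Roos. Conditional NML universal models. In *Information Theory and Applications Workshop*, 2007.

Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

T. Silander, T. Roos, and P. Myllymäki. Locally minimax optimal predictive modeling with Bayesian networks. In *AISTATS*, 2009.

J. Takeuchi and A. R. Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.

E. Takimoto and M. Warmuth. The last-step minimax algorithm. In *ALT*, 2000.

Q. Xie and A. R. Barron. Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Transactions on Information Theory*, 46, 2000.
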